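# Online Learning over Arbitrary Known Sets of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Strongly adaptive algorithms run one learner on each set of rounds in a family and combine the active learners. The cost of combining, called the meta regret, can be made independent of the horizon for time intervals with lengths in a given range. For general families, existing bounds grow with the logarithm of the number of sets. In this paper, we determine this cost for every finite family, assuming that the losses are convex with values in $[0,1]$, the pool of contexts and the family are known, and the environment chooses the order of the contexts. Budgets $B_I\ge\sqrt{|I|}$ for the sets $I$ can be met simultaneously, up to a universal constant factor, if and only if they satisfy an explicit local condition. For a single fixed order, the condition is tight up to a doubly logarithmic factor. In particular, if the sets have size at most $\tau$ and each round belongs to at most $k$ of them, the meta regret is $O(\sqrt{\tau\log(2k)})$, however many sets there are and however they overlap. Our algorithm takes time exponential in the number of sets.

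**Keywords** online learning, strongly adaptive regret, sleeping experts, multi-group learning, minimax regret

## 1 Introduction

In learning with expert advice [1] and online convex optimization [2], a learner repeatedly chooses a point $\mathbf x_t$ in a convex set $\mathcal X$ and then pays a convex loss $f_t(\mathbf x_t)$. Its regret on a set $I$ of rounds is
$$\sum_{t\in I}f_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal X}\sum_{t\in I}f_t(\mathbf x).$$
To keep this quantity small on every member of a family $\mathcal I$, one usually runs an instance of a black-box algorithm on each member and lets a meta-algorithm combine the active instances. The regret is then at most that of the black-box plus the meta regret.

For time intervals within a horizon $T$, meta regret $O(\sqrt{|I|\log T})$ is attainable [5]. Wan, Tu and Zhang [6] asked whether prior information can remove the dependence on $T$. For intervals with lengths in $[\tau_1,\tau_2]$, they replaced $\log T$ by $\log(\tau_2/\tau_1)+\log\log\tau_2$. Their proof cuts time into blocks that no interval of their cover crosses, and sums a potential over a single block.

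Many families cannot be cut in this way. Suppose that a recommender meets each pair of $m$ users and $m$ items once, in an unknown order, and must do well on every user and every item. Only two instances are active in each round, but every user overlaps every item, and existing methods give $O(\sqrt{m\log m})$. This leads to the general question behind [6]: *which feature of a family determines its meta regret?*

We answer this question when the contexts are known and their order is adversarial. Our results are as follows.

- We define an explicit quantity $\rho(B)$ for every family and all budgets $B_I\ge\sqrt{|I|}$. The budgets are achievable if $\rho(B)\le1/7$ and are not achievable if $\rho(B)>51$ (Theorem 2).
- The minimax meta regret is given by a formula over subfamilies, up to constant factors and an additive $\sqrt{\max_I|I|}$ (Corollary 4).
- For sets of size at most $\tau_2$, with at most $k$ sets of each dyadic size active in a round, the meta regret is $O(\sqrt{|I|\log(2k\tau_2/|I|)})$ (Corollary 1). This gives $O(\sqrt m)$ for the recommender. A variant attains the optimal leading constant for $k$ active instances (Corollary 2).
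- For windows in time and in one evenly spread feature, of size at most $\tau\in[\log_2^4T,\sqrt T]$, the minimax regret in one-dimensional Lipschitz convex optimization is $\Theta(\sqrt{\tau\log\log T})$ (Corollary 3).

## 2 Related Work

Adaptive regret was introduced by Hazan and Seshadhri [3], and its length-dependent form by Daniely et al. [4]. Jun et al. [5] and Wan et al. [6] improved the logarithmic factor. Aggarwal [7] recently studied an interval cost $\log(T/|I|)$ under heavy-tailed noise. These works all use the structure of intervals. Koolen [8] studied which regret budgets are simultaneously achievable when experts are always active.

Arbitrary sets of rounds are covered by specialists [9], time selection functions [10] and second-order methods [11,12]. Blum and Lykouris [13] applied these tools to overlapping populations, and Sun et al. [14] give a recent account. These methods need no knowledge of future contexts. However, they charge each set the logarithm of its inverse weight under one global prior, which is at least $\log|\mathcal I|$ for some set. We assume a known pool of contexts, as in transductive online learning [15], and Section 3.2 shows that some such assumption is necessary. Table 1 compares the bounds.

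**Table 1** Meta regret on a set $I$. Doubly logarithmic terms are omitted in the fourth row.

| Reference | Family | Meta regret |
|---|---|---|
| [4] | intervals | $O(\sqrt{\lvert I\rvert}\log T)$ |
| [5] | intervals | $O(\sqrt{\lvert I\rvert\log T})$ |
| [6] | intervals with lengths in $[\tau_1,\tau_2]$ | $O(\sqrt{\lvert I\rvert(\log(\tau_2/\tau_1)+\log\log\tau_2)})$ |
| [10–12] | arbitrary sets | $O(\sqrt{\lvert I\rvert\log\lvert\mathcal I\rvert})$ |
| Corollary 1 | known sets of size at most $\tau_2$, at most $k$ active per dyadic size | $O(\sqrt{\lvert I\rvert\log(2k\tau_2/\lvert I\rvert)})$ |
| Theorem 2 | known sets, adversarial order | optimal up to constants for budgets at least $\sqrt{\lvert I\rvert}$ |

Our potential builds on the theory of the Lovász local lemma. Shearer [16] used an alternating sum over independent sets. Scott and Sokal [17] studied its region of positivity and its extension to soft repulsion, and Lemma 1 is modeled on their results. The induction in Lemma 3 follows Dobrushin [18]. Our addition is a repulsion that is removed one context at a time, in a way that pays for an adversarial round. We cover time windows through an even potential, as in [6], using the hyperbolic cosine of Spencer [19]. The sum over scales in $\rho$ resembles majorizing measures [20], except that the measure is renormalized at each context.

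## 3 Main Results

We first give the algorithm and its guarantees, and then characterize the achievable budgets.

### 3.1 Algorithm

The learner knows a pool $\mathcal Z$ of $T$ contexts and a finite family $\mathcal I$ of nonempty subsets of $\mathcal Z$, with repetitions allowed. Let $A(z)=\{I\in\mathcal I:z\in I\}$. Contexts with $A(z)=\emptyset$ are ignored.

In round $t$, the environment adaptively chooses an unused context $z_t$, and each instance $I\in A(z_t)$ proposes a decision $\mathbf x_t^I$. The learner chooses a distribution $p_t$ on $A(z_t)$ and plays $\mathbf x_t=\sum_Ip_t^I\mathbf x_t^I$. It then observes the losses $\ell_t^I=f_t(\mathbf x_t^I)$. Prescribed sets of rounds are the special case $z_t=t$.

**Assumption 1.** Every $f_t$ is convex and takes values in $[0,1]$.

We define the meta regret as
$$\mathrm{MR}(I)=\max_{q\le s}\sum_{t\in[q,s]:\,z_t\in I}r_t^I,\qquad r_t^I=\sum_{J\in A(z_t)}p_t^J\ell_t^J-\ell_t^I. \tag{1}$$
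By convexity, $f_t(\mathbf x_t)-f_t(\mathbf x_t^I)\le r_t^I$, with equality for linear losses. As in [6], the definition covers every time window within a set.

**The Potential.** Each set $I$ has a rate $\eta_I\in(0,1/2]$ and a weight $y_I\in(0,1/2]$. The weights need not sum to one. Define the load of a context and the initial wealth of a set by
$$\lambda_z=\sum_{I\in A(z)}\eta_Iy_I,\qquad \bar w_I=y_I\exp\Big(-8\eta_I\sum_{z\in I}\lambda_z\Big). \tag{2}$$
For $S\subseteq\mathcal I$, mark each $I\in S\cap A(z)$ independently with probability $\eta_I$. Let $\kappa_z(S)$ be the probability that at most one set is marked. When $U\subseteq\mathcal Z$ is the set of unused contexts, the potential of a wealth vector $\mathbf w$ is the multilinear polynomial
$$\Phi_U(\mathbf w)=\sum_{S\subseteq\mathcal I}\ \prod_{I\in S}(-w_I)\prod_{z\in U}\kappa_z(S). \tag{3}$$
Two sets that share $n$ unused contexts interact with strength $1-(1-\eta_I\eta_J)^n$, so a small overlap has a small effect.

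**The Weighting Method.** Let $D_z$ multiply each coordinate $I\in A(z)$ by $1-\eta_I$ and leave the other coordinates unchanged.

**Algorithm 1** Aggregation over arbitrary sets

1. Set $U=\mathcal Z$, $\mathbf w=\bar{\mathbf w}$, and $R_I=0$ for all $I$.
2. In round $t$, receive $z=z_t$ and remove it from $U$.
3. For $I\in A(z)$, compute $\omega_I=-w_I(\partial_I\Phi_U)(D_z\mathbf w)$ and $\beta_I=\tanh(\eta_I)\tanh(\eta_IR_I)$.
4. Play $p_t^I\propto\omega_I\beta_I$, or any distribution if all these products vanish.
5. For $I\in A(z)$, set $w_I\leftarrow w_I(1+\beta_Ir_t^I)$ and $R_I\leftarrow\max\{0,R_I+r_t^I\}$. Return to step 2.

**Remark.** Lemma 1 below implies $\omega_I>0$. Evaluating (3) directly takes time exponential in $|\mathcal I|$.

### 3.2 General Regret Bounds

**Theorem 1. (General Meta Regret Bound)** Under Assumption 1, suppose that $\lambda_z\le1/8$ for all $z$. For every $I\in\mathcal I$, Algorithm 1 satisfies
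$$\mathrm{MR}(I)\le\frac{\ln(2/y_I)}{\eta_I}+\frac{\eta_I|I|}{2}+8\sum_{z\in I}\lambda_z. \tag{4}$$

The rest of the family affects this bound only through the loads of the contexts in $I$. Tuning the parameters gives the following two corollaries.

**Corollary 1.** Under Assumption 1, suppose that all sets have size at most $\tau_2$. Suppose also that, for every $i$, each context lies in at most $k$ sets with size in $[2^i,2^{i+1})$. Then Algorithm 1 can be tuned so that, for all $I$,
$$\mathrm{MR}(I)=O\Big(\sqrt{|I|\log(2k\tau_2/|I|)}\Big).$$

**Corollary 2.** Under Assumption 1, suppose that all sets have size at most $\tau$ and $|A(z)|\le k$ for all $z$. Let $\epsilon\in(0,1]$ and $c=\ln(64k/\epsilon)$, and assume $\tau\ge32c$. There is a meta-algorithm with
$$\sum_{t:\,z_t\in I}r_t^I\le\sqrt{(1+\epsilon)\tau c/2}\qquad\text{for all }I.$$

**Remark.** The intervals used in [6] satisfy Corollary 1 with $k=1$. For $k$ ordinary experts and $\tau$ rounds, the minimax regret is $(1+o(1))\sqrt{(\tau/2)\ln k}$ as $\tau\to\infty$ and then $k\to\infty$ [1]. Corollary 2 matches this value for every pattern of overlaps.

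**Remark.** Neither corollary holds without prior information. Take $2^\tau$ instances and let the environment arrange a knockout tournament online. In each match, it gives loss 0 to an instance of weight at most $1/2$, which advances, and loss 1 to the other. Only two instances are active per round, yet the winner has meta regret at least $\tau/2$ over its $\tau$ rounds.

We next add a feature to time intervals. Let $T=2^m$, number the rounds $0,\ldots,T-1$, and let $v_t$ be the integer whose $m$ bits are those of $t$ in reverse order. For integer intervals $P,Q\subseteq[0,T-1]$, call $\{t\in P:v_t\in Q\}$ a *box* of size $|P||Q|/T$.

**Corollary 3.** Under Assumption 1, let $\mathcal X=[-1,1]$ and let the losses be 1-Lipschitz. Let $\tau$ be a power of two with $m^4\le\tau\le\sqrt T$. The minimax value of the largest regret over boxes of size at most $\tau$ is $\Theta(\sqrt{\tau\log\log T})$.

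### 3.3 Characterization of the Achievable Regret

A vector $B=(B_I)$ of positive budgets is *achievable* if some meta-algorithm guarantees $\mathrm{MR}(I)\le B_I$ for all $I$, all orders and all losses $\ell_t^I\in[0,1]$.

For positive weights $\pi=(\pi_I)$, let
$$\pi(z)=\sum_{J\in A(z)}\pi_J,\qquad h_I(z)=\ln\frac{\pi(z)}{\pi_I}\quad(z\in I).$$
Thus $h_I(z)$ measures how unlikely $I$ is among the sets active at $z$. Split $I$ into the classes
$$I_0=\{z\in I:h_I(z)<1\},\qquad I_j=\{z\in I:2^{j-1}\le h_I(z)<2^j\}\quad(j\ge1).$$
With $\phi_j(n)=\min\{n,\sqrt{2^jn}\}$, define
$$\gamma_I(\pi)=\sum_{j\ge0}\phi_j(|I_j|),\qquad \rho(B)=\sup_{\pi>0}\frac{\sum_I\pi_I\gamma_I(\pi)}{\sum_I\pi_IB_I}. \tag{5}$$
Since $\sqrt{|I|}\le\gamma_I(\pi)\le|I|$, we have $0<\rho(B)<\infty$.

**Theorem 2. (Characterization)** The following hold for every finite family $\mathcal I$.

1. For every $B>0$, the vector $7\rho(B)B$ is achievable.
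2. If $B$ is achievable and $B_I\ge\sqrt{|I|}$ for all $I$, then $\rho(B)\le51$.
3. If $B_I\ge\sqrt{|I|}$ for all $I$ and $B$ can be guaranteed for one fixed, known order, then $\rho(B)=O(\log\log(4k\tau))$. Here $k=\max_z|A(z)|$ and $\tau=\max_I|I|$.

Parts 2 and 3 also hold for randomized algorithms that only bound the expected meta regret on the window $[1,T]$.

**Remark.** In the worst case the black-box already pays order $\sqrt{|I|}$, so smaller budgets would not improve the order of the total regret bound. The lower bounds concern the meta regret against arbitrary instances. When the instances are related, a different cover of the family may give smaller total regret.

For a common budget, it suffices to test uniform weights on subfamilies. For $I\in\mathcal J\subseteq\mathcal I$, define $\gamma_I(\mathcal J)$ as in (5), with $h_I(z)=\ln|A(z)\cap\mathcal J|$.

**Corollary 4.** Let $\tau=\max_I|I|$, and let $V$ be the infimum of all $b$ such that $(b,\ldots,b)$ is achievable. With universal constants,
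$$V+\sqrt\tau=\Theta(\Gamma),\qquad \Gamma=\max_{\emptyset\ne\mathcal J\subseteq\mathcal I}\frac1{|\mathcal J|}\sum_{I\in\mathcal J}\gamma_I(\mathcal J).$$

## 4 Theoretical Analysis

### 4.1 Proof of Theorem 1

For $\mathbf w\ge0$, let $m_U(\mathbf w)=\min_{0\le\mathbf v\le\mathbf w}\Phi_U(\mathbf v)$, which is continuous in $\mathbf w$. Call $\mathbf w$ *$U$-safe* if $m_U(\mathbf w)>0$. Every nonnegative vector below a safe vector is safe. Since $\Phi_U$ equals $1-w_I$ on the $I$-th axis, all coordinates of a safe vector are less than one.

We use three lemmas, which are proved in Section 4.2.

**Lemma 1.** Let $\mathbf w$ be $U$-safe.

(a) For every $z\in U$, the vector $D_z\mathbf w$ is $(U\setminus z)$-safe.

(b) For all $I$ and $J$, we have $\partial_I\Phi_U(\mathbf w)<0$ and $\partial_I\partial_J\Phi_U(\mathbf w)\ge0$.

(c) If a continuous nonnegative path starts at $\mathbf w$ and leaves the $U$-safe set, then $\Phi_U=0$ at its first unsafe point.

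**Lemma 2.** Let $\mathbf w$ be $U$-safe and let $z\in U$. For $I\in A(z)$, put $\omega_I=-w_I(\partial_I\Phi_{U\setminus z})(D_z\mathbf w)$. Suppose that $\xi_I\ge-\eta_I$ and $\sum_{I\in A(z)}\omega_I\xi_I\le0$. Then multiplying each coordinate $I\in A(z)$ of $\mathbf w$ by $1+\xi_I$ gives a $(U\setminus z)$-safe vector.

**Lemma 3.** If $\lambda_z\le1/8$ for all $z$, then $\bar{\mathbf w}$ is $\mathcal Z$-safe.

Algorithm 1 uses $\xi_I=\beta_Ir_t^I$. Since $0\le\beta_I\le\eta_I$ and $|r_t^I|\le1$, we have $\xi_I\ge-\eta_I$. The sum $\sum_I\omega_I\xi_I$ is a multiple of $\sum_Ip_t^Ir_t^I=0$. By Lemmas 2 and 3, the wealth vector is always safe, so $w_I<1$ throughout.

Fix $I$ and omit its index from $\eta$, $\beta$ and $R$. Convexity in $r\in[-1,1]$ gives
$$\begin{aligned}\cosh(\eta\max\{0,R+r\})&\le\cosh(\eta(R+r))\\&\le\tfrac{1+r}2\cosh(\eta(R+1))+\tfrac{1-r}2\cosh(\eta(R-1))\\&=\cosh(\eta R)\cosh(\eta)(1+\beta r).\end{aligned}$$
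We multiply these inequalities over the active rounds and use $\cosh\eta\le e^{\eta^2/2}$. At every time,
$$\tfrac12e^{\eta R}\le\cosh(\eta R)\le e^{\eta^2|I|/2}\,w_I/\bar w_I\le e^{\eta^2|I|/2}/\bar w_I.$$
After round $s$, the variable $R$ is at least every sum in (1) that ends at $s$. Taking logarithms and substituting (2) proves (4). ∎

### 4.2 Proof of Lemmas 1, 2 and 3

We begin with two identities. Separating the cases of no mark and one mark gives
$$\kappa_z(S)=\prod_{J\in S\cap A(z)}(1-\eta_J)+\sum_{I\in S\cap A(z)}\eta_I\prod_{J\in (S\cap A(z))\setminus\{I\}}(1-\eta_J).$$
Substituting this into (3), we obtain for $z\in U$
$$\Phi_U(\mathbf w)=\Phi_{U\setminus z}(D_z\mathbf w)+\sum_{I\in A(z)}\eta_Iw_I(\partial_I\Phi_{U\setminus z})(D_z\mathbf w). \tag{6}$$

Next, let $I\notin S$. If $z\notin I$, then $\kappa_z(S\cup\{I\})=\kappa_z(S)$. If $z\in I$, conditioning on the mark of $I$ gives
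$$\kappa_z(S\cup\{I\})=(1-\eta_I)\kappa_z(S)+\eta_I\prod_{J\in S\cap A(z)}(1-\eta_J).$$
Let $\mathbf w^{-I}$ be $\mathbf w$ with coordinate $I$ set to zero, and let $D_M=\prod_{z\in M}D_z$. Expanding the product over $z$ yields
$$-\partial_I\Phi_U(\mathbf w)=\mathbb E_M\big[\Phi_{U\setminus M}(D_M\mathbf w^{-I})\big], \tag{7}$$
where $M$ contains each element of $I\cap U$ independently with probability $\eta_I$.

*Proof of Lemma 1.* We use induction on $|U|$, assuming the lemma for all proper subsets of $U$.

For (a), consider the path $sD_z\mathbf w$ with $s\in[0,1]$. It starts at the origin, which is safe because the potential equals one there. While the path is $(U\setminus z)$-safe, identity (6) and part (b) for $U\setminus z$ give
$$\Phi_{U\setminus z}(sD_z\mathbf w)\ge\Phi_U(s\mathbf w)\ge m_U(\mathbf w)>0.$$
By part (c) for $U\setminus z$, the path never leaves the safe set.

For (b), repeated use of (a) shows that $D_M\mathbf w^{-I}$ is $(U\setminus M)$-safe for every $M\subseteq U$. Hence (7) is positive. First derivatives are therefore negative at safe points, for $U$ and all its subsets. Differentiating (7) in $w_J$ with $J\ne I$ now gives $-\partial_J\partial_I\Phi_U(\mathbf w)\le0$. The case $J=I$ follows from multilinearity.

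For (c), part (b) shows that $\Phi_U$ decreases in each coordinate below a safe point. Thus $m_U=\Phi_U$ at safe points. By continuity, both functions vanish at the first unsafe point of the path. ∎

*Proof of Lemma 2.* Let $\mathbf w'$ be the new vector, and put $\mathbf v=D_z\mathbf w$ and $\mathbf d=\mathbf w'-\mathbf v$. Then $d_I=w_I(\eta_I+\xi_I)\ge0$ for $I\in A(z)$, and $d_I=0$ otherwise. By Lemma 1(a), $\mathbf v$ is $(U\setminus z)$-safe.

Let $g(s)=\Phi_{U\setminus z}(\mathbf v+s\mathbf d)$ for $s\in[0,1]$. By Lemma 1(b), $g'(0)\le0$, and $g''\ge0$ while the segment remains safe. On that part of the segment, (6) gives
$$g(s)\ge g(0)+sg'(0)\ge g(0)+g'(0)=\Phi_U(\mathbf w)-\sum_{I\in A(z)}\omega_I\xi_I\ge\Phi_U(\mathbf w)>0.$$
By Lemma 1(c), the whole segment is safe. ∎

*Proof of Lemma 3.* We show that, for all $U$, all $I$ and all $0\le\mathbf w\le\bar{\mathbf w}$,
$$\Phi_U(\mathbf w)\ge(1-y_I)\Phi_U(\mathbf w^{-I})>0. \tag{8}$$
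We use induction on the number of nonzero coordinates of $\mathbf w$. The case $\mathbf w=0$ is immediate.

Let $0\le\mathbf v\le\bar{\mathbf w}$ have fewer nonzero coordinates than $\mathbf w$, and let $z\in U'\subseteq\mathcal Z$. Put $\mathbf u=D_z\mathbf v$ and $G=\Phi_{U'\setminus z}$. Multilinearity and the induction hypothesis give $G(\mathbf u)>0$ and
$$-u_J\partial_JG(\mathbf u)=G(\mathbf u^{-J})-G(\mathbf u)\le\frac{y_J}{1-y_J}G(\mathbf u)\le2y_JG(\mathbf u).$$
For $J\in A(z)$, dividing by $1-\eta_J\ge1/2$ gives $-v_J\partial_JG(\mathbf u)\le4y_JG(\mathbf u)$. Hence (6) implies $\Phi_{U'}(\mathbf v)\ge(1-4\lambda_z)G(\mathbf u)$. Since $\lambda_z\le1/8$, it follows that
$$\Phi_{U'\setminus z}(D_z\mathbf v)\le(1+8\lambda_z)\Phi_{U'}(\mathbf v). \tag{9}$$

Suppose $w_I>0$. In (7), apply (9) once for each element of $M$, starting from $\mathbf v=\mathbf w^{-I}$. Taking the expectation and using (2), we get
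$$-w_I\partial_I\Phi_U(\mathbf w)\le\bar w_I\prod_{z\in I\cap U}(1+8\eta_I\lambda_z)\,\Phi_U(\mathbf w^{-I})\le y_I\Phi_U(\mathbf w^{-I}).$$
Because $\Phi_U(\mathbf w)=\Phi_U(\mathbf w^{-I})+w_I\partial_I\Phi_U(\mathbf w)$, this proves (8) for such $I$. In particular $\Phi_U(\mathbf w)>0$, which also gives (8) when $w_I=0$. ∎

### 4.3 Proof of Theorem 2

**Part 1.** Fix $\pi>0$. We first construct an achievable vector $b(\pi)$ with
$$\sum_I\pi_Ib_I(\pi)\le6\sum_I\pi_I\gamma_I(\pi). \tag{10}$$
Discard every class with $|I_j|<4\cdot2^j$. Whatever the learner does, such a class contributes at most $|I_j|\le2\phi_j(|I_j|)$ to $\mathrm{MR}(I)$. Run Algorithm 1 on the family of remaining classes, where $I_j$ uses the decisions of instance $I$ and the parameters
$$\eta_{I,j}=\sqrt{2^j/|I_j|}\le\tfrac12,\qquad y_{I,j}=\tfrac14e^{-2^j}.$$
If no remaining class is active, follow any active instance.

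For $z\in I_j$, we have $y_{I,j}\le\pi_I/(4\pi(z))$, and hence $\lambda_z\le1/8$. The first two terms of (4) total at most $(3/2+\ln8)\sqrt{2^j|I_j|}\le4\phi_j(|I_j|)$. Summing over classes shows that
$$b_I(\pi)=4\gamma_I(\pi)+8\sum_{z\in I}\lambda_z$$
is achievable. Inequality (10) follows from
$$8\sum_I\pi_I\sum_{z\in I}\lambda_z=8\sum_z\pi(z)\lambda_z\le2\sum_{\text{remaining }I_j}\pi_I\eta_{I,j}|I_j|\le2\sum_I\pi_I\gamma_I(\pi).$$

Since $r_t^I$ is linear in $p_t$, averaging the distributions of finitely many meta-algorithms averages their guarantees. Therefore every vector in the convex set
$$K=\operatorname{conv}\{b(\pi):\pi>0\}+\mathbb R_+^{\mathcal I}$$
is achievable. Write $\rho=\rho(B)$ and suppose that $7\rho B\notin K$. By separation, some $\pi\ne0$ satisfies $\langle\pi,b\rangle\ge7\rho\langle\pi,B\rangle$ for all $b\in K$. Since $K$ is closed upward, $\pi\ge0$. For $\pi'=\pi+\epsilon\mathbf 1$ with $\epsilon>0$, inequality (10) gives
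$$7\rho\langle\pi,B\rangle\le\langle\pi,b(\pi')\rangle\le\langle\pi',b(\pi')\rangle\le6\rho\langle\pi',B\rangle.$$
Letting $\epsilon\to0$ gives a contradiction.

The other two parts follow from the next lemma, which is proved in Section 4.4.

**Lemma 4.** Fix $\pi>0$ and an order of the contexts. Suppose that a possibly randomized meta-algorithm guarantees $\mathbb E\sum_{t:z_t\in I}r_t^I\le B_I$ for all $I$ and all loss sequences fixed in advance. Put $F_j=\sum_I\pi_I\phi_j(|I_j|)$.

(a) If $\pi(z_t)$ is nondecreasing in $t$, then $\sum_{j\ge1}F_j\le50\langle\pi,B\rangle$.

(b) For any order and any $j\ge1$, we have $F_j\le50\langle\pi,B\rangle$.

**Part 2.** Given $\pi$, the environment can present the contexts in nondecreasing order of $\pi(z)$. Moreover, $F_0\le\sum_I\pi_I\sqrt{|I|}\le\langle\pi,B\rangle$. Lemma 4(a) now gives $\rho(B)\le51$.

**Part 3.** Consider the classes $j\ge1$ with $2^{j-1}\ge\ln(k\tau)$. If $z\in I_j$ for such a class, then $\pi_I\le\pi(z)/(k\tau)$. Since $\phi_j(n)\le n$, these classes together contribute at most
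$$\sum_z\pi(z)/\tau\le\sum_I\pi_I\le\langle\pi,B\rangle.$$
We bound $F_0$ as before, and apply Lemma 4(b) to the other $O(\log\log(4k\tau))$ classes. ∎

### 4.4 Proof of Lemma 4

For $z\in I_j$ with $j\ge1$, let $\delta_z^I=\frac15\min\{1,\sqrt{2^j/|I_j|}\}$. For $z\in I_0$, let $\delta_z^I=0$. In part (b), we keep these values only for the specified $j$ and set all others to zero. On each class that is kept,
$$\sum_{z\in I_j}\delta_z^I=\frac{\phi_j(|I_j|)}5,\qquad\sum_{z\in I_j}(\delta_z^I)^2\le\frac{2^j}{25}. \tag{11}$$

Under the law $P_0$, the losses are independent Bernoulli variables, and instance $J$ has mean $(1+\delta_z^J)/2$ at context $z$. The law $P_I$ differs only in that instance $I$ has mean $(1-\delta_z^I)/2$. These losses are realized by linear functions on a simplex whose vertices are the instances. Giving inactive vertices loss 1 ensures that other decisions cannot help the learner.

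Fix a round $t$ with context $z$. Let $\Lambda_I$ be the likelihood ratio of $P_I$ to $P_0$ on the preceding rounds. It depends only on the losses of $I$, so under $P_0$ these ratios are independent with mean one. For $I\in A(z)$, put
$$X_I=\pi_I\Lambda_I,\qquad Y_I=\sum_{J\in A(z)\setminus\{I\}}\pi_J\Lambda_J.$$
We have $\mathbb E_I r_t^I=\frac12\sum_{J\ne I}(\delta_z^I+\delta_z^J)\,\mathbb E_Ip_t^J$. Collecting the coefficient of each $\delta_z^I$ gives
$$\begin{aligned}\sum_{I\in A(z)}\pi_I\mathbb E_Ir_t^I&=\frac12\sum_{I\in A(z)}\delta_z^I\,\mathbb E_0\big[X_I(1-p_t^I)+Y_Ip_t^I\big]\\&\ge\frac12\sum_{I\in A(z)}\delta_z^I\,\mathbb E_0\min\{X_I,Y_I\}.\end{aligned} \tag{12}$$
It remains to prove that
$$\mathbb E_0\min\{X_I,Y_I\}\ge\pi_I/5\qquad\text{whenever }\delta_z^I>0. \tag{13}$$
Indeed, summing (12) over the rounds and using (11) and (13) proves both parts.

An observation with parameter $\delta\le1/5$ multiplies both $\mathbb E_0\Lambda_J^2$ and $\mathbb E_0\Lambda_J^{-1}$ by
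$$1+\frac{4\delta^2}{1-\delta^2}\le e^{25\delta^2/6}.$$
By (11), a whole class $j$ contributes a factor of at most $e^{2^j/6}$. Fix $I$ with $\delta_z^I>0$, and write $X=X_I$ and $Y=Y_I$. Since $h_I(z)\ge1$, we have $\mathbb E_0Y\ge(1-1/e)\pi(z)$.

*Part (a).* For each $J$, the classes of its contexts are nondecreasing in time. If $z\in J_0$, then $\Lambda_J=1$. If $z\in J_j$ with $j\ge1$, then
$$\ln\mathbb E_0\Lambda_J^2\le\sum_{i=1}^j2^i/6\le2^{j-1}\le h_J(z).$$
In both cases, $\pi_J\mathbb E_0\Lambda_J^2\le\pi(z)$. By independence,
$$\mathbb E_0X^2\le\pi(z)\mathbb E_0X,\qquad\mathbb E_0Y^2\le(\mathbb E_0Y)^2+\pi(z)\mathbb E_0Y\le2\pi(z)\mathbb E_0Y.$$
Since $X$ and $Y$ are independent, the Cauchy–Schwarz inequality gives
$$\mathbb E_0\min\{X,Y\}\ge\mathbb E_0\frac{XY}{X+Y}\ge\frac{(\mathbb E_0[XY])^2}{\mathbb E_0[XY(X+Y)]}\ge\frac{\mathbb E_0X\,\mathbb E_0Y}{3\pi(z)}\ge\frac{\pi_I}5.$$

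*Part (b).* Only class $j$ is kept, so for every $J\ne I$,
$$\mathbb E_I[\Lambda_I/\Lambda_J]=\mathbb E_0\Lambda_I^2\;\mathbb E_0\Lambda_J^{-1}\le e^{2^j/3}\le\pi(z)/\pi_I.$$
Convexity of $1/x$ gives $1/Y\le(\mathbb E_0Y)^{-2}\sum_{J\in A(z)\setminus\{I\}}\pi_J/\Lambda_J$. Hence $\mathbb E_I[X/Y]\le\pi(z)/\mathbb E_0Y\le2$. By Jensen's inequality,
$$\mathbb E_0\min\{X,Y\}\ge\mathbb E_0\frac{XY}{X+Y}=\pi_I\,\mathbb E_I\frac1{1+X/Y}\ge\frac{\pi_I}3.$$
This proves (13) in both cases. ∎

### 4.5 Proof of Corollaries 1 and 2

For Corollary 1, let
$$c_I=\ln\frac{32k\tau_2}{|I|},\qquad y_I=\frac{|I|}{16k\tau_2},\qquad\eta_I=\min\Big\{\frac12,\sqrt{\frac{c_I}{|I|}}\Big\}.$$
Summing over dyadic sizes gives $\sum_{I\in A(z)}y_I\le1/4$, so $\lambda_z\le1/8$. The inequality $1+\ln x\le2\sqrt x$ implies $\sqrt{|I|c_I}\le\sqrt{2\ln(32k)}\,(|I|\tau_2)^{1/4}$. A second geometric sum then yields
$$\lambda_z\le\frac1{16k\tau_2}\sum_{I\in A(z)}\sqrt{|I|c_I}=O\Big(\sqrt{\ln(32k)/\tau_2}\Big).$$
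If $|I|>4c_I$, every term of (4) is $O(\sqrt{|I|c_I})$. Otherwise, $\mathrm{MR}(I)\le|I|\le2\sqrt{|I|c_I}$.

For Corollary 2, use the common parameters $y=\epsilon/(64k)$ and $\eta=\sqrt{8c/((1+\epsilon)\tau)}\le1/2$. Then $\lambda_z\le\epsilon\eta/64$ and $\ln(1/\bar w_I)\le c+\epsilon\eta^2\tau/8$. Modify Algorithm 1 to play $p_t^I\propto\omega_I$ and to multiply each active wealth $w_I$ by
$$1+\xi_I=\frac{e^{-\eta\ell_t^I}}{\sum_Jp_t^Je^{-\eta\ell_t^J}}\ge1-\eta.$$
Since $\sum_Ip_t^I\xi_I=0$, Lemmas 2 and 3 again give $w_I<1$. Hoeffding's lemma gives $\ln(1+\xi_I)\ge\eta r_t^I-\eta^2/8$. Therefore
$$\sum_{t:\,z_t\in I}r_t^I\le\frac c\eta+\frac{(1+\epsilon)\eta\tau}8=\sqrt{(1+\epsilon)\tau c/2}.\qquad∎$$

### 4.6 Proof of Corollary 3

Call a box dyadic if $P$ and $Q$ are dyadic intervals. A dyadic box of size $2^i\ge1$ consists of the rounds that agree with a given round outside a block of $i$ consecutive bit positions. It has $2^i$ rounds, and each round lies in $m-i+1$ such boxes. A dyadic box of size less than one has at most one round.

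*Upper bound.* Apply Corollary 1, with $k=m+1$, to the dyadic boxes of size between $1$ and $\tau$. As the black-box, use online gradient descent, which has regret $O(\sqrt n)$ on $n$ rounds [2].

Each side of a box splits into dyadic intervals, with at most two of each length. The resulting dyadic boxes fall into groups $i=0,1,\ldots$, where group $i$ has at most $4(i+1)$ boxes, each of size at most $\tau2^{-i}$. Those of size less than one contain $O(m^2)$ rounds in total. Since $m^2\le\sqrt\tau$, the regret is
$$O\Big(m^2+\sum_{i\ge0}(i+1)\sqrt{\tau2^{-i}(i+\log m)}\Big)=O\big(\sqrt{\tau\log m}\big).$$

*Lower bound.* Let $k=m-\log_2\tau+1\ge m/2$ and $\delta^2=(\ln k)/(2\tau)$. Choose uniformly a dyadic box $I$ of size $\tau$ and a sign $\sigma$. Let $f_t(x)=(1+g_tx)/2$, where the $g_t$ are independent signs with mean $-\sigma\delta$ on $I$ and mean zero elsewhere. The expected regret against $x=\sigma$ is $\frac\delta2\mathbb E\sum_{t\in I}(1-\sigma x_t)$.

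Conditioned on $t\in I$, the box is uniform among the $k$ boxes through $t$. Two of these, whose free blocks start at positions $u$ and $u'$, share at most $1+\tau2^{-|u-u'|}$ rounds. Condition also on $\sigma$, and consider the likelihood ratio of the history to fair signs. Its second moment under fair signs is at most
$$\frac{e^{\delta^2}}{k^2}\sum_{u,u'}(\sqrt k)^{2^{-|u-u'|}}\le e^{\delta^2}\Big(1+\frac3{\sqrt k}\Big)=1+o(1)$$
as $T\to\infty$, where we used $a^\theta\le1+\theta a$ for $\theta\in[0,1]$. For both values of $\sigma$, the history is thus within $o(1)$ of fair signs in total variation. Hence $\mathbb E[\sigma x_t\mid t\in I]=o(1)$ uniformly in $t$. The expected regret is $(1-o(1))\delta\tau/2=\Omega(\sqrt{\tau\log m})$. ∎

### 4.7 Proof of Corollary 4

Apply Lemma 4(a) with $\pi=1$ on $\mathcal J$ and $\pi=\epsilon$ elsewhere. For small $\epsilon$, the classes of each $I\in\mathcal J$ are those defining $\gamma_I(\mathcal J)$. Letting $\epsilon\to0$ gives $\Gamma\le50V+\sqrt\tau$.

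A subfamily consisting of one largest set shows that $\Gamma\ge\sqrt\tau$. By Theorem 2, it therefore suffices to prove $\sum_I\pi_I\gamma_I(\pi)\le2\Gamma+O(\sqrt\tau)$ for every positive probability vector $\pi$. Class 0 contributes at most $\sqrt\tau$.

For $z\in I_j$ with $j\ge1$, call the pair $(z,I)$ *crowded* if at least $e^{2^{j-2}}$ sets $J\in A(z)$ satisfy $\pi_J\ge\pi_I$. Since $\phi_j$ is subadditive, we may treat crowded and uncrowded pairs separately.

At each $z$, fewer than $e^{2^{j-2}}$ pairs of class $j$ are uncrowded, as one sees by considering the lightest of them. Each has weight at most $e^{-2^{j-1}}\pi(z)$. If $n_{I,j}$ counts the uncrowded contexts in $I_j$, then
$$\sum_I\pi_In_{I,j}\le e^{-2^{j-2}}\sum_z\pi(z)\le e^{-2^{j-2}}\tau.$$
By Jensen's inequality, uncrowded pairs contribute at most $\sum_j(2^je^{-2^{j-2}}\tau)^{1/2}=O(\sqrt\tau)$.

Let $C_I$ be the crowded contribution of $I$, and let $\mathcal J_s=\{J:\pi_J>s\}$. For $s<\pi_I$, a crowded context of class $j$ has class $i\ge j-1$ with respect to $\mathcal J_s$. Let $a_{j,i}$ count these contexts, and let $a_i=\sum_ja_{j,i}$. By the Cauchy–Schwarz inequality,
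$$\sum_{j\le i+1}\phi_j(a_{j,i})\le\min\{a_i,\sqrt{2^{i+2}a_i}\}\le2\phi_i(a_i).$$
Thus $C_I\le2\gamma_I(\mathcal J_s)$, and
$$\sum_I\pi_IC_I=\int_0^1\sum_{I\in\mathcal J_s}C_I\,ds\le2\Gamma\int_0^1|\mathcal J_s|\,ds=2\Gamma.\qquad∎$$

## 5 Conclusions

For a known pool of contexts in adversarial order and bounded convex losses, we have characterized, up to universal constants, the achievable meta regret budgets $B_I\ge\sqrt{|I|}$ on every finite family. The cost is governed by the competition at individual contexts. It need not grow with the horizon, the number of sets, or the number of sets that a given set meets. Two questions remain open: whether the same guarantees can be obtained in polynomial time, and how to characterize the budgets up to constants for each fixed order.
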